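\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}

\title{How Far May Agents Drift? Sharp Global Trust Regions for Policy Averaging in Federated Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Reinforcement Learning (FRL) saves communication by letting agents improve a policy several times before the server averages the results. FedKL stabilizes this process by keeping the local policies near the global one, and its authors explain the benefit through a largest tolerable step per round, $d_{\max}$, whose value they leave undetermined. In this paper, we determine the worst-case $d_{\max}$ for tabular agents that share the dynamics and rewards, have arbitrary initial state distributions, and take any number of policy improvement steps. With $S$ states, discount factor $\gamma\ge1/2$ and smallest aggregation weight $q$, it is exactly $(1-\gamma)/(2\gamma(1-q)S)$ in total variation. It has order $\sqrt{(1-\gamma)/S}$ in the square-root Kullback--Leibler distance of FedKL. For large $S$, it has order $\sqrt{1-\gamma}/\ln S$ when probability ratios are bounded. Below these radii, the server retains a fixed fraction of the local gains, and projected policy gradient reaches the optimal value for every learning rate and every number of local iterations. Above them, training can swing forever between nearly optimal and nearly worst policies, although every local iteration strictly improves the value of every state.
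\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) trains one model on data that remain with their owners. Since exchanging models is expensive, each device performs several updates before the server takes an average \cite{fedavg}. Longer local training reduces communication, but it also lets the local models drift apart. A common remedy is to tie them to the last global model \cite{fedprox}.

The same tension arises in Federated Reinforcement Learning (FRL), where the model is a policy. Xie and Song \cite{fedkl} distinguished heterogeneity of the initial state distributions from heterogeneity of the dynamics. Their algorithm, FedKL, adds a \emph{global} Kullback--Leibler (KL) penalty to the usual per-iteration one. To explain why it helps, they posit a largest step $d_{\max}$ that a training round can take without causing divergence, and ask that the global target stay below it \cite[Sec.~V-C]{fedkl}. They do not show that such a number is positive or say what it depends on. The question is already nontrivial when only the initial states differ. All agents then have a common optimal policy, yet we will see that averaging can prevent them from reaching it.

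Existing convergence results take a different route. PAvg \cite{jin} averages the iterates of projected policy gradient (PG). Momentum methods reach stationary points under heterogeneous dynamics \cite{wang}, Fast-FedPG treats heterogeneous rewards \cite{zhu}, and federated softmax PG converges globally up to a heterogeneity floor \cite{labbi}. These works analyze specified local algorithms and control drift through the learning rate. For a single agent, the trust region bounds of \cite{kakade,trpo,cpo} limit the error of a surrogate objective in one update, and projected PG is known to converge for every constant learning rate \cite{liu}. Neither fact says when several locally improved policies can be averaged.

The closest work is that of Efroni \emph{et al.} \cite{efroni}. They proved that mixing a policy with a multiple-step greedy improvement can lower the value of some state, which cannot happen with a one-step greedy improvement. Their convergent online algorithm rejects the offending updates. The same loss occurs in our setting at every positive radius. What we determine is when such losses can be repeated forever.

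In this paper, we define $d_{\max}$ as a worst case over environments and over improving local algorithms, and compute it for three trust regions. To our knowledge, no such threshold was previously known. Our contributions are the following.
\begin{itemize}
\item We prove that, inside an explicit radius, averaging retains a fixed fraction of the local gains, measured by the unweighted sum of state values. The radius does not depend on the initial distributions, the learning rates or the number of local iterations. Convergence of a constrained PAvg to the optimal value follows.
\item We prove matching converses. The radius is exact for the total variation (TV) distance, and tight up to absolute constants for the KL distance and, with many states, for ratio clipping. Its dependence on the number of states is $1/S$, $1/\sqrt S$ and $1/\ln S$, respectively.
\item We show that ordinary gradient steps are affected. Unconstrained PAvg can lock onto a bad policy in a three-state environment solely because the agents start in different states. With two actions and single-state gradient steps, the TV radius must still decrease polynomially in $S$.
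\end{itemize}

\section{Preliminaries}

\subsection{Federated Reinforcement Learning}
There are $N\ge2$ agents with weights $q_n>0$ summing to one. We write $q=\min_nq_n\le1/2$. The agents share a Markov Decision Process (MDP) with $S\ge2$ states, finitely many actions, a transition kernel, a reward function and a discount factor $\gamma\in(0,1)$. Agent $n$ has its own initial distribution $\mu_n$. This is the first type of heterogeneity in \cite{fedkl}.

For a policy $\pi$, let $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ be its state-value, action-value and advantage functions. Let $P_\pi$ be its state transition matrix, and put
\[
G_\pi=(\Id-\gamma P_\pi)^{-1},\qquad \rho_{\pi,\mu}^T=\mu^TG_\pi .
\]
The global objective is $\eta(\pi)=\sum_nq_n\mu_n^TV_\pi$, with maximum $\eta^*$. The optimal value function is $V^*$. Inequalities between vectors, and products and functions of vectors, are entrywise. We write $\one$ for the all-ones vector and $e_j$ for a coordinate vector.

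\subsection{Policy Improvement}
Define the state-wise policy advantage
\[
b_{\pi,\pi'}(s)=\sum_a\pi'(a|s)A_\pi(s,a).
\]
The performance difference lemma \cite{kakade} states that
\begin{equation}\label{eq:pdl}
V_{\pi'}-V_\pi=G_{\pi'}b_{\pi,\pi'}.
\end{equation}
We call the step from $\pi$ to $\pi'$ \emph{improving} if $b_{\pi,\pi'}\ge0$. By \eqref{eq:pdl}, it lowers no state value. With exact advantages, tabular policy iteration, projected PG, natural PG and mirror ascent take improving steps, for any learning rates and on any subset of the states. This property underlies their single-agent analyses \cite{xiao,mirror}.

\subsection{Trust Regions}
For probability vectors $p,p'$, consider
\begin{align*}
\Delta_{\TV}(p,p')&=\tfrac12\textstyle\sum_a|p'(a)-p(a)|,\\
\Delta_{\KL}(p,p')&=\sqrt{\tfrac12D_{\KL}(p\Vert p')},\\
\Delta_{\clip}(p,p')&=\max_a|p'(a)-p(a)|/p(a),
\end{align*}
where $0/0=0$. The first appears in the theory of \cite{fedkl} and the second in its algorithm. The third is the hard version of the clipping range of Proximal Policy Optimization \cite{ppo}. For policies or stochastic matrices, $\Delta$ denotes the maximum over states. In all three cases, the ball $\{p':\Delta(p,p')\le d\}$ is closed and convex.

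\section{The Safe Radius and Its Impact on FRL}
We first define $d_{\max}$. We then bound it from below by relating the global gain to the local gains, and show that these bounds are tight.

\subsection{Definition of the Safe Radius}
\begin{defn}[Run]
A \emph{run of radius $d$} is a sequence $(\pi^t)_{t\ge0}$ generated as follows. In round $t$, agent $n$ produces policies
\[
\pi^t=\pi^{t+1}_{n,0},\ \pi^{t+1}_{n,1},\ \dots,\ \pi^{t+1}_{n,I}=\pi^{t+1}_n,
\]
where the finite number $I$ may depend on $n$ and $t$. Every step is improving, and $\Delta(\pi^t,\pi^{t+1}_{n,i})\le d$ for all $i$. The server sets $\pi^{t+1}=\sum_nq_n\pi^{t+1}_n$.
\end{defn}

\begin{defn}[Safe radius]
Fix $S$, $\gamma$, the weights and $\Delta$. A radius $d$ is \emph{safe} if $V_{\pi^t}$ converges for every run of radius $d$ in every MDP with $S$ states and discount factor $\gamma$. The supremum of the safe radii is $d_{\max}$.
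\end{defn}

If $I=1$, no constraint is needed: $b_{\pi,\pi'}$ is linear in $\pi'$, so the average is itself an improving step. The same is true of any local procedure whose output improves on $\pi^t$ with respect to the frozen advantage $A_{\pi^t}$ in every state. The difficulty begins when an agent re-evaluates its policy. It may then steer toward a state that it has just improved, while the average keeps only part of that improvement.

\subsection{Connection between the Global and Local Gains}
Because of this effect, $\eta$ need not be monotone at any positive radius. We use instead
\[
\Phi(\pi)=\sum_sV_\pi(s),
\]
which does not involve the initial distributions. Put
\begin{equation}\label{eq:d0}
d_0=\frac{1-\gamma}{2\gamma(1-q)S}.
\end{equation}

\begin{thm}\label{thm:safe}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\Delta=\Delta_{\TV}$, $d<d_0$ and $\kappa=1-d/d_0$;
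\item[(b)] $\Delta=\Delta_{\KL}$, $d\le\frac1{24}\sqrt{\frac{1-\gamma}{\gamma S}}$ and $\kappa=\frac12$;
\item[(c)] $\Delta=\Delta_{\clip}$, $d\le\frac{\sqrt{1-\gamma}}{12\ln(S+1)}$ and $\kappa=\frac12$.
\end{enumerate}
Then every run of radius $d$ satisfies
\begin{equation}\label{eq:retain}
\Phi(\pi^{t+1})-\Phi(\pi^t)\ge\kappa\sum_nq_n\big[\Phi(\pi_n^{t+1})-\Phi(\pi^t)\big].
\end{equation}
Moreover, $\sum_t\|V_{\pi^{t+1}}-V_{\pi^t}\|_\infty<\infty$, so $d$ is safe.
\end{thm}

See Appendix~\ref{app:safe} for the proof. The bound \eqref{eq:retain} has no additive error. The loss from averaging is charged to the gains that caused it, and vanishes with them.

\begin{rem}
The guarantee in \cite{fedkl} is additive. With shared dynamics, its tabular algorithm penalizes the visitation-weighted TV distance by a coefficient of at least $4\gamma\|A_{\pi^t}\|_\infty/(1-\gamma)^2$, where $\|A\|_\infty=\max_{s,a}|A(s,a)|$. The policy advantage is at most $2\|A_{\pi^t}\|_\infty$ times the same weighted distance. For $\gamma\ge2-\sqrt3$, that penalized objective is therefore maximized by $\pi^t$ itself, and it certifies no progress.
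\end{rem}

\subsection{Tightness}
One environment serves for all three converses. Let $\mathcal K_S$ be the MDP with $S$ states and $2S$ actions $(s',y)$, where $s'$ is a state and $y\in\{0,1\}$. Action $(s',y)$ moves to $s'$ and earns reward $y$. The normalized value $(1-\gamma)V_\pi$ ranges from $0$ to $1$.

\begin{thm}\label{thm:unsafe}
Let $\gamma\ge1/2$ and $S\ge4$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\Delta=\Delta_{\TV}$ and $d>d_0$;
\item[(b)] $\Delta=\Delta_{\KL}$ and $d>\sqrt{\frac{2(1-\gamma)}{\gamma S}}$;
\item[(c)] $\Delta=\Delta_{\clip}$, $S\ge\max\{10^7,\frac1{1-\gamma}\}$ and $d>\frac{23\sqrt{1-\gamma}}{\ln S}$.
\end{enumerate}
Then, for every $\varepsilon\in(0,1/2)$, $\mathcal K_S$ has a run of radius $d$ in which each of
\[
(1-\gamma)V_{\pi^t}\ge(1-\varepsilon)\one,\qquad(1-\gamma)V_{\pi^t}\le\varepsilon\one
\]
holds infinitely often. Each agent takes at most two steps per round, and each step strictly increases every state value.
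\end{thm}

Appendix~\ref{app:unsafe} contains the proof. Its main lemma turns a single round that lowers $\Phi$ into a run that lowers all values. Combining the two theorems gives our main result.

\begin{cor}\label{cor:main}
For $\gamma\ge1/2$ and $S\ge4$,
\[
d_{\max}^{\TV}=\frac{1-\gamma}{2\gamma(1-q)S},\qquad
d_{\max}^{\KL}=\Theta\!\left(\sqrt{\frac{1-\gamma}{S}}\right).
\]
If also $S\ge\max\{10^7,1/(1-\gamma)\}$, then
\[
d_{\max}^{\clip}=\Theta\!\left(\frac{\sqrt{1-\gamma}}{\ln S}\right).
\]
The implied constants are absolute.
\end{cor}

\begin{rem}
FedKL replaces TV by $\Delta_{\KL}$ through Pinsker's inequality, for computational reasons. Corollary~\ref{cor:main} gives a second reason: the safe radius grows by a factor of order $\sqrt{S/(1-\gamma)}$. Clipping makes the dependence on $S$ logarithmic, although it slows the growth of rare actions. For tabular softmax policies, a bound $r$ on the change of every logit implies $\Delta_{\clip}\le e^{2r}-1$. Thus a constraint in the parameter space also achieves the logarithmic dependence.
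\end{rem}

\begin{rem}
Theorem~\ref{thm:unsafe} holds for all initial distributions, including identical ones. This gives a precise form to the suggestion in \cite[Remark~4]{fedkl} that identical environments also call for a global penalty.
\end{rem}

\begin{rem}
For the second type of heterogeneity in \cite{fedkl}, which includes different rewards, no positive radius is safe. Take one state, equal weights, and reward vectors $(1,\zeta,0)$ and $(1,0,\zeta)$ with $0<\zeta<1$. From the uniform policy, the displacements $\lambda(-\zeta/2,1,\zeta/2-1)$ and $\lambda(-\zeta/2,\zeta/2-1,1)$ are improving for the respective agents. Their average $\lambda\zeta(-1/2,1/4,1/4)$ harms both, so both may undo it in the next round. This gives a cycle for every small $\lambda>0$.
\end{rem}

\section{An Algorithm: PAvg with a Global Trust Region}
A run may stand still, so safety alone cannot imply optimality. However, \eqref{eq:retain} turns a lower bound on local progress into one on global progress. We apply it to Algorithm~\ref{alg}, which differs from PAvg \cite{jin} only in the set onto which the agents project.

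\begin{algorithm}[H]
\caption{PAvg with a global trust region.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\pi^0$, $d>0$, learning rate $\xi>0$, $I\ge1$
\FOR{$t=0,1,\dots$}
\STATE Let $\mathcal B_s=\{p:\Delta(\pi^t(\cdot|s),p)\le d\}$ for each $s$.
\FOR{$n=1,\dots,N$}
\STATE Set $\pi\leftarrow\pi^t$.
\FOR{$i=1,\dots,I$}
\STATE For all $s$ simultaneously, replace $\pi(\cdot|s)$ by the Euclidean projection onto $\mathcal B_s$ of $\pi(\cdot|s)+\xi\rho_{\pi,\mu_n}(s)A_\pi(s,\cdot)$.
\ENDFOR
\STATE Set $\pi_n^{t+1}\leftarrow\pi$.
\ENDFOR
\STATE Set $\pi^{t+1}\leftarrow\sum_nq_n\pi_n^{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let the rewards lie in $[0,1]$, let $\underline\mu=\min_s\sum_nq_n\mu_n(s)>0$, and let $d>0$ and $\kappa$ be as in Theorem~\ref{thm:safe}. Fix any $\xi>0$ and $I\ge1$. In cases (a) and (b), Algorithm~\ref{alg} satisfies, for $t\ge1$,
\[
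\eta^*-\eta(\pi^t)\le\frac{2S^2}{\kappa\underline\mu\,c\,(1-\gamma)^2\,t},\quad c=\min\{(1-\gamma)\tau,\ \xi/2\},
\]
where $\tau=\min\{d,1\}$ in case (a) and $\tau=1-e^{-2d^2}$ in case (b). In case (c), $V_{\pi^t}\to V^*$ whenever $\pi^0$ has full support.
\end{thm}

We prove this in Appendix~\ref{app:alg}. Only the pooled initial distribution enters the bound. No single agent has to reach every state, and the heterogeneity level of \cite{fedkl} does not appear.

\section{Examples}
The local steps in Theorem~\ref{thm:unsafe} are chosen adversarially among improving steps. We now give two exact examples that use only gradient steps.

\subsection{Failure Caused by the Initial States}
Let $\gamma=0.9$. There are two states $x_1,x_2$ and an absorbing state with zero reward. At $x_1$ and $x_2$ there are three actions:
\begin{itemize}
\item \emph{stay} earns $0$, remains in place with probability $0.9$, and otherwise moves to the other of the two states;
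\item \emph{switch} earns $-2$ and moves to the other of the two states;
\item \emph{quit} earns $-5$ and moves to the absorbing state.
\end{itemize}
There are two agents of equal weight, and agent $n$ starts at $x_n$. Always staying is optimal, so $\eta^*=0$.

\begin{thm}\label{thm:pavg}
Run Algorithm~\ref{alg} on this MDP with each $\mathcal B_s$ equal to the whole simplex, $I=3$, $\xi\ge40$ and uniform $\pi^0$. Then $\eta(\pi^0)=-35/6$ and $\eta(\pi^t)=-10$ for all $t\ge1$. If both agents instead start from the pooled distribution, then $\pi^1$ is optimal.
\end{thm}

The calculation is in Appendix~\ref{app:pavg}. Each agent learns to stay at its own starting state and to return there from the other one. The average keeps paying to switch.

\subsection{Dependence on the Number of States with Two Actions}
In a two-action MDP, a \emph{coordinate step} changes the policy at one state, moving probability to the action with strictly larger current action value. It is a projected gradient step on that state with a suitable learning rate.

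\begin{thm}\label{thm:two}
Let $\gamma>1/2$, and let $\ell$ be an integer with $(2\gamma)^\ell\ge81$. There is a deterministic two-action MDP with $S=6\cdot2^\ell-2$ states on which two agents of equal weight, taking only coordinate steps, have a run of TV radius
\[
d=9(1-\gamma)(2\gamma)^{-\ell/2}=O\!\left((1-\gamma)S^{-\frac12\log_2(2\gamma)}\right)
\]
whose values do not converge.
\end{thm}

Appendix~\ref{app:two} gives the construction. We do not know the optimal exponent for this restricted class of steps.

\section{Conclusion}
We determined how far agents with shared dynamics may drift before policy averaging can fail to converge. The answer does not depend on their initial distributions or on the length of local training, once two local steps are allowed. It does depend on the number of states: polynomially for TV and KL, and logarithmically for clipping. Our results assume exact advantages, a hard constraint at every state, and averaging of probabilities. The implemented FedKL uses sampled advantages, a penalty averaged over states, and averaging of network parameters. Its safe radius remains open.

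\appendices

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
Fix a round. Write $\pi=\pi^t$, $\pi_n=\pi_n^{t+1}$, $\bar\pi=\pi^{t+1}$, $\bar P=P_{\bar\pi}$, $\bar G=G_{\bar\pi}$ and $u_n=V_{\pi_n}-V_\pi$. Let $\mathcal B$ be the set of policies $\pi'$ with $\Delta(\pi,\pi')\le d$. By convexity, $\bar\pi\in\mathcal B$. Equation \eqref{eq:pdl} and the linearity of $b_{\pi,\cdot}$ give
\begin{align}
V_{\bar\pi}-V_\pi&=\sum_nq_n\bar G(\Id-\gamma P_{\pi_n})u_n\label{eq:agg}\\
&=\sum_nq_n\big[u_n-\gamma\bar G(P_{\pi_n}-\bar P)u_n\big].\label{eq:agg2}
\end{align}
Put $\bar\rho^T=\one^T\bar G$. Then $\bar\rho\ge0$ and, for every vector $v$,
\begin{equation}\label{eq:rho}
\bar\rho^T\one=\frac S{1-\gamma},\qquad\bar\rho^T(\Id-\gamma\bar P)v=\one^Tv.
\end{equation}

Apply \eqref{eq:pdl} to each local step. This shows that $u_n$ is a nonnegative combination of vectors
\[
h=G_\sigma e_j/G_\sigma(j,j),\qquad\sigma\in\mathcal B.
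\]
By the strong Markov property, $h(s)=\mathbb E_s[\gamma^{T_j}]$, where $T_j$ is the hitting time of $j$ under $\sigma$. Hence
\[
0\le h\le\one,\qquad m:=\one^Th\ge1,\qquad h\ge\gamma P_\sigma h.
\]
By \eqref{eq:agg2} and linearity, \eqref{eq:retain} follows once we show, for every such $h$ and every $n$, that
\begin{equation}\label{eq:goal}
\gamma\bar\rho^T(P_{\pi_n}-\bar P)h\le(1-\kappa)m.
\end{equation}

\emph{Case (a).} We have $\Delta_{\TV}(\pi_n,\bar\pi)\le2d(1-q_n)\le2d(1-q)$. Since $0\le h\le\one$, the left side of \eqref{eq:goal} is at most
\[
\frac{2d(1-q)\gamma S}{1-\gamma}=\frac d{d_0}\le\frac d{d_0}m.
\]

For the other two cases, define
\[
X=\gamma\sum_s\bar\rho(s)\sup_{\pi'\in\mathcal B}\big|(P_{\pi'}-\bar P)h(s)\big|.
\]
It suffices to prove $X\le m/2$. Let $f=h-\gamma\bar Ph$. Then $\bar\rho^Tf=m$ by \eqref{eq:rho}, and $f\ge\gamma(P_\sigma-\bar P)h$. The positive part of $f$ therefore satisfies
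\begin{equation}\label{eq:fplus}
\bar\rho^Tf_+\le m+X.
\end{equation}

\emph{Case (b).} We use a total variance argument, as in \cite{azar}. Recall that $\|\sqrt p-\sqrt{p'}\|_2^2\le D_{\KL}(p\Vert p')$. Let $p$ and $p'$ be the rows at $s$ of $\bar P$ and $P_{\pi'}$, with $\pi'\in\mathcal B$. The triangle and data processing inequalities for the Hellinger distance give $\|\sqrt p-\sqrt{p'}\|_2\le\delta:=2\sqrt2\,d$. Write
\[
p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2
\]
and take the inner product with $h-(p^Th)\one$. The Cauchy--Schwarz inequality yields
\[
|(P_{\pi'}-\bar P)h|\le2\delta\sqrt W+\delta^2\one,
\]
where $W=\bar P(h^2)-(\bar Ph)^2$. Furthermore,
\begin{align*}
\gamma W&\le\gamma\bar P(h^2)-(\gamma\bar Ph)^2\\
&=-(\Id-\gamma\bar P)(h^2)+f\,(h+\gamma\bar Ph)\\
&\le-(\Id-\gamma\bar P)(h^2)+2f_+.
\end{align*}
By \eqref{eq:rho} and \eqref{eq:fplus}, $\gamma\bar\rho^TW\le2(m+X)$. The hypothesis gives $\delta\sqrt{\gamma\bar\rho^T\one}\le1/8$. Applying Cauchy--Schwarz over the states, we obtain
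\[
X\le\frac14\sqrt{2(m+X)}+\frac1{64}\le\frac{m+X}8+\frac{17}{64}.
\]
Since $m\ge1$, this gives $X\le25m/56<m/2$.

\emph{Case (c).} We replace variance by entropy. Let $L=\ln(S+1)>1$ and $\lambda=\ln(1/\gamma)\ge1-\gamma$. For $\pi'\in\mathcal B$, we have $|\pi'-\bar\pi|\le2d\pi\le\epsilon\bar\pi$, where, because $d\le1/12$,
\[
\epsilon:=\frac{2d}{1-d}\le\frac{2\sqrt{1-\gamma}}{11L}.
\]
Thus $|P_{\pi'}-\bar P|\le\epsilon\bar P$ entrywise. Set
\begin{gather*}
w=\one+Sh,\qquad g=\gamma\bar Pw,\\
E=\gamma\big[\bar P(w\ln w)-(\bar Pw)\ln(\bar Pw)\big]\ge0.
\end{gather*}
Let $p$ be the row of $\bar P$ at $s$. The distribution proportional to $p(s')w(s')$ has KL divergence $E(s)/g(s)$ from $p$. Pinsker's inequality therefore gives
\[
\gamma\sum_{s'}p(s')|w(s')-p^Tw|\le\sqrt{2g(s)E(s)}.
\]
Since $P_{\pi'}-\bar P$ annihilates constants,
\begin{equation}\label{eq:ent}
\gamma S|(P_{\pi'}-\bar P)h|\le\epsilon\sqrt{2gE}\le\frac\epsilon{\sqrt{2\lambda}}(E+\lambda g).
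\end{equation}
The function $\phi(x)=x\ln x-x$ is convex and at least $-1$. Direct substitution and convexity give
\begin{align*}
E+\lambda g&=\gamma\bar P\phi(w)-\phi(g)\\
&\le-(\Id-\gamma\bar P)\phi(w)+(w-g)\ln w.
\end{align*}
Here $0\le\ln w\le L\one$ and $w-g=(1-\gamma)\one+Sf$. By \eqref{eq:rho} and \eqref{eq:fplus},
\[
\bar\rho^T(E+\lambda g)\le S+SL(1+m+X)\le SL(3m+X).
\]
With \eqref{eq:ent}, this gives
\[
X\le\frac{\epsilon L}{\sqrt{2\lambda}}(3m+X)\le\frac{3m+X}7,
\]
so $X\le m/2$. This proves \eqref{eq:retain} in all cases.

Finally, $u_n\ge0$, so $\Phi(\pi_n)-\Phi(\pi)=\|u_n\|_1$. As $\Phi$ is bounded, \eqref{eq:retain} shows that $\sum_nq_n\|u_n\|_1$ is summable over the rounds. By \eqref{eq:agg},
\[
\|V_{\bar\pi}-V_\pi\|_\infty\le\frac{1+\gamma}{1-\gamma}\sum_nq_n\|u_n\|_1,
\]
which proves the last assertion.\hfill$\square$

\section{Proof of Theorem~\ref{thm:unsafe}}\label{app:unsafe}
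Number the agents so that $q_1=q$.

\begin{lem}\label{lem:amp}
Let $P,M_0,M_1,M_2$ be stochastic $S\times S$ matrices with $\Delta(P,M_i)<d$ for $i=0,1,2$. Let $h\ge\gamma M_0h$, put $\bar M=qM_1+(1-q)M_2$, and define
\[
z=h-\gamma(\Id-\gamma\bar M)^{-1}(M_1-\bar M)h.
\]
If $\one^Tz<0$, the conclusion of Theorem~\ref{thm:unsafe} holds.
\end{lem}

\begin{proof}
We may assume that all four matrices are positive. Indeed, mix each with the same small proportion of the uniform stochastic matrix, and adjust $h$ so that $(\Id-\gamma M_0)h$ is unchanged. The distances do not increase, and $\one^Tz<0$ persists by continuity.

For a stochastic matrix $M$ and a vector $V$ with $r=(\Id-\gamma M)V\in[0,1]^S$, define a policy $[M,V]$ on $\mathcal K_S$. At $s$, it draws the next state from $M(s,\cdot)$ and, independently, a reward bit of mean $r(s)$. Its value is $V$. For every policy $\pi$, \eqref{eq:pdl} gives
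\begin{equation}\label{eq:step}
b_{\pi,[M,V]}=(\Id-\gamma M)(V-V_\pi).
\end{equation}

Let $v$ be a scalar with $(1-\gamma)v\in[\varepsilon/2,1-\varepsilon/2]$, and let $\lambda>0$ be small. We construct a block of rounds starting at $[P,v\one]$. Its length and the finitely many positive matrices that it uses depend on neither $v$ nor $\lambda$. All $O(\cdot)$ terms are uniform in $v$, and all values in the block are $v\one+O(\lambda)$. In particular, all the policies below are defined when $\lambda$ is small.

Call a policy \emph{near $M$} if its probabilities differ from those of $[M,v\one]$ by $O(\lambda)$. The policies $[M,v\one]$ all have the same reward-bit distribution, so
\[
\Delta([M,v\one],[M',v\one])=\Delta(M,M').
\]
Their probabilities are bounded away from zero. Hence, if $\Delta(M,M')<d$, a policy near $M'$ lies in the ball around a policy near $M$ for all small $\lambda$, uniformly in $v$. We use two kinds of rounds. In both, $V$ denotes the current global value.

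\emph{Common round.} From a policy near $M$, all agents step to $[M',V+\lambda^2\one]$, where $\Delta(M,M')<d$. By subdividing a segment, finitely many such rounds connect any two positive stochastic matrices.

\emph{Split round.} From a policy near $P$, agent 1 steps to
\[
[M_0,V+\lambda h+\lambda^2\one]\quad\text{and then}\quad[M_1,V+\lambda h+2\lambda^2\one].
\]
All other agents step to $[M_2,V+2\lambda^2\one]$. The average is near $\bar M$. By \eqref{eq:agg2}, its value is $V+\lambda qz+2\lambda^2\one$.

By \eqref{eq:step}, every step in either kind of round has $b\ge(1-\gamma)\lambda^2\one$. It therefore strictly increases every state value.

The block performs one split round for each of the $S$ cyclic relabelings of $(P,M_0,M_1,M_2,h)$. Common rounds connect these and finally return to the matrix $P$. The cyclic shifts of $z$ sum to $(\one^Tz)\one$. Thus the block ends at $[P,v'\one]$, where
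\[
v'-v=\lambda q\,\one^Tz+O(\lambda^2).
\]
This increment is independent of $v$, and it is negative for small $\lambda$. Fix such a $\lambda$, small enough that neither a block nor a common round changes $(1-\gamma)v$ by more than $\varepsilon/2$. Repeat blocks until $(1-\gamma)v\le\varepsilon$. Then use common rounds with $M'=P$ until $(1-\gamma)v\ge1-\varepsilon$. Alternating these two phases gives the run.
\end{proof}

It remains to supply the matrices. Note that $d_0\le(1-\gamma)/(\gamma S)\le1/4$.

\emph{Case (a).} Choose $d_0<x<\min\{d,1/2\}$. Let every row of $M_0$ and $M_2$ be $e_2^T$, every row of $P$ be $xe_1^T+(1-x)e_2^T$, and every row of $M_1$ be $2xe_1^T+(1-2x)e_2^T$. All three distances equal $x$. With $h=e_1$, we have $M_0h=0$ and
\[
z=e_1-\frac{2\gamma(1-q)x}{1-\gamma}\one,\qquad\one^Tz=1-\frac x{d_0}<0.
\]

\emph{Case (b).} Keep $M_0,M_1,M_2$ and $h$, but take $P=M_0$. The vector $z$ is unchanged. As $x\downarrow d_0$, the only nonzero distance tends to
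\[
\sqrt{-\tfrac12\ln(1-2d_0)}\le\sqrt{2d_0}<d.
\]

\emph{Case (c).} Put
\[
\nu=\sqrt{1-\gamma^2},\quad\omega=\frac{1-\nu}\gamma,\quad k=\Big\lfloor\frac{\ln S}{4\nu}\Big\rfloor,\quad\chi=\frac{16\nu}{\ln S}.
\]
Then $\omega^{-1}=(1+\nu)/\gamma$, and hence
\begin{equation}\label{eq:omega}
\tfrac\gamma2(\omega^{-1}+\omega)=1,\quad\tfrac\gamma2(\omega^{-1}-\omega)=\nu,\quad1-\omega^2\ge\nu.
\end{equation}
The hypotheses give $\ln S\ge16$ and $S^{-1/2}\le\nu\le\sqrt3/2$. It follows that
\[
\chi<\min\{1,d\},\qquad\chi(k-1/\nu)\ge2,\qquad k+1\le S/2.
\]

Use one state at each level $0,\dots,k-1$, one trap, and $S-k-1$ states at level $k$. Under $P$, level $0$ and the trap are absorbing. An \emph{interior} level $x\in\{1,\dots,k-1\}$ moves to $x\pm1$ with probability $1/2$ each, using one designated state at level $k$. Every state at level $k$ moves to level $k-1$ with probability $\omega/\gamma=1/(1+\nu)$, and otherwise to the trap.

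Let $h=\omega^x$ at level $x$ and $h=0$ at the trap. By \eqref{eq:omega}, $(\Id-\gamma P)h$ equals $1-\gamma$ at level $0$ and vanishes elsewhere. Take $M_0=P$. Obtain $M_1$ from $P$ by changing the downward and upward probabilities at interior levels to $(1+\chi)/2$ and $(1-\chi)/2$. Set $M_2=P-\frac q{1-q}(M_1-P)$. Then $\bar M=P$ and $\Delta_{\clip}(P,M_i)\le\chi$. Also
\[
z=h-\chi y,\qquad y=(\Id-\gamma P)^{-1}(\nu h\one_{\rm int})\ge0,
\]
where $\one_{\rm int}$ indicates the interior levels.

Let $y_0$ vanish at the trap and equal $x\omega^x-\omega^{2k-x}/(1-\omega^2)$ at level $x$. The vector $(\Id-\gamma P)y_0$ is negative at level $0$, equals $\nu h$ at interior levels, and vanishes at level $k$ and the trap. Thus $y\ge y_0$. At level $k$, this gives $y\ge(k-1/\nu)\omega^k$ and so $z\le-\omega^k$. Elsewhere, $z\le h$.

For $\nu\le\sqrt3/2$, we have $\ln(1/\omega)=\operatorname{artanh}\nu\le1.6\nu$, so $\omega^k\ge S^{-0.4}$. Moreover, $1/(1-\omega)\le2/\nu\le2\sqrt S$. Consequently,
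\[
\one^Tz\le\frac1{1-\omega}-\frac S2\omega^k\le2\sqrt S-\frac12S^{0.6}<0,
\]
because $S^{0.1}>4$. Lemma~\ref{lem:amp} completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
From a local policy $\pi$, the projection maximizes
\[
\xi\rho_{\pi,\mu_n}(s)\langle p,A_\pi(s,\cdot)\rangle-\tfrac12\|p-\pi(\cdot|s)\|_2^2
\]
over $p\in\mathcal B_s$. The choice $p=\pi(\cdot|s)$ is feasible and scores zero, and it is the maximizer if $\rho_{\pi,\mu_n}(s)=0$. Hence all steps are improving, and Theorem~\ref{thm:safe} applies.

By \eqref{eq:pdl}, an agent's gain in $\Phi$ is at least the advantage of its first step at any one state. Since $\rho_{\pi,\mu_n}\ge\mu_n$, for $\mu_n(s)>0$ and $p\in\mathcal B_s$ we obtain
\begin{equation}\label{eq:first}
\Phi(\pi_n^{t+1})-\Phi(\pi^t)\ge\langle p,A_{\pi^t}(s,\cdot)\rangle-\frac{\|p-\pi^t(\cdot|s)\|_2^2}{2\xi\mu_n(s)}.
\end{equation}

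\emph{Cases (a) and (b).} Let $(s,a)$ maximize $A_{\pi^t}$, with maximum $\alpha_t\in[0,1/(1-\gamma)]$. Take $p=(1-x)\pi^t(\cdot|s)+xe_a$ with $x=c\mu_n(s)\alpha_t\le\tau$. This is feasible, since its TV distance from $\pi^t(\cdot|s)$ is at most $x$ and $D_{\KL}(\pi^t(\cdot|s)\Vert p)\le-\ln(1-x)$. Its squared Euclidean distance is at most $2x^2$. By \eqref{eq:first}, agent $n$ gains at least $c\mu_n(s)\alpha_t^2/2$. This also holds when $\mu_n(s)=0$.

Let $\mathcal E_t=\one^TV^*-\Phi(\pi^t)\ge\eta^*-\eta(\pi^t)$. By \eqref{eq:pdl}, $\mathcal E_t\le S\alpha_t/(1-\gamma)$. Now \eqref{eq:retain} yields
\[
\mathcal E_t-\mathcal E_{t+1}\ge K\mathcal E_t^2,\qquad K=\frac{\kappa\underline\mu\,c(1-\gamma)^2}{2S^2}.
\]
While the errors are positive, $1/\mathcal E_{t+1}\ge1/\mathcal E_t+K$. Hence $\mathcal E_t\le1/(Kt)$.

\emph{Case (c).} By Theorem~\ref{thm:safe}, $V_{\pi^t}$ has a limit $V^\infty$ and the local gains tend to zero. The values of agent $n$'s iterates lie between $V_{\pi^t}$ and $V_{\pi_n^{t+1}}$, so they also tend to $V^\infty$. Their action values tend to the one-step lookahead $Q^\infty$ of $V^\infty$.

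Suppose $V^\infty\ne V^*$. We have $\max_aQ^\infty(\cdot,a)\ge V^\infty$, and equality would be the Bellman optimality equation. Thus $\max_aQ^\infty(s,a)>V^\infty(s)$ at some state $s$. Let $T$ be the set of maximizing actions there. Since $V_{\pi^t}(s)$ is the mean of $Q_{\pi^t}(s,\cdot)$, the mass $\pi^t(T^c|s)$ is eventually bounded away from zero. Also, from some round on, every action in $T$ exceeds every action outside $T$ in action value by a fixed $g>0$, in all local iterations.

The projection adds $\xi\rho_{\pi,\mu_n}(s)A_\pi(s,a)-\theta$ to each probability, for a common scalar $\theta$, and truncates the result to an interval containing the old probability. In those rounds, if an action in $T$ loses mass, then no action outside $T$ gains mass. Thus the total mass of $T$ never decreases, locally or after averaging. It is positive, since $d<1$ preserves full support.

Both $T$ and $T^c$ therefore eventually have mass at least some $p_0>0$. Moving mass $x\le dp_0$ proportionally from $T^c$ to $T$ is feasible. For an agent with $\mu_n(s)>0$, \eqref{eq:first} bounds the gain from below by $xg-x^2/(\xi\mu_n(s))$. For a small fixed $x$, this is a positive constant, contradicting the vanishing of the gains.\hfill$\square$

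\section{Proof of Theorem~\ref{thm:pavg}}\label{app:pavg}
The projection of a vector onto the simplex is $e_a$ if coordinate $a$ exceeds all others by at least one. A local step is therefore greedy at $s$ whenever $\xi\rho_{\pi,\mu_n}(s)$ times the gap between the two largest action values is at least $2$. It leaves unvisited states unchanged.

Let $\hat\pi$ play stay and switch with probability $1/2$ each at both states. The Bellman equations give the following costs $-Q_\pi$. A pair of actions lists the choices at $x_1$ and $x_2$.
\begin{center}
\begin{tabular}{llccc}
\toprule
Policy&State&stay&switch&quit\\
\midrule
uniform&both&$21/4$&$29/4$&$5$\\
$\hat\pi$&both&$9$&$11$&$5$\\
(quit, quit)&both&$9/2$&$13/2$&$5$\\
(stay, quit)&$x_1$&$45/19$&$13/2$&$5$\\
(stay, quit)&$x_2$&$81/19$&$157/38$&$5$\\
\bottomrule
\end{tabular}
\end{center}
The values of the first two policies are $-35/6$ and $-10$ at both states.

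Agent 1 always has $\rho(x_1)\ge1$. Its visitation $\rho(x_2)$ is at least $0.3$ under the first two policies, zero under (quit, quit), and $9/19$ under (stay, quit). At every visited state in the table, visitation times gap exceeds $1/20$. Thus, from either the uniform policy or $\hat\pi$, its three iterates are (quit, quit), (stay, quit) and (stay, switch). By symmetry, agent 2 ends at (switch, stay). The average is $\hat\pi$.

With the pooled initial distribution, both states always have visitation at least $1/2$. The second iterate is then (stay, stay), which is optimal and is kept by the third step.\hfill$\square$

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
Let $\psi(x)=x/(1-\gamma+\gamma x)$. Suppose that, at some state, action 0 is a self-loop with reward $(1-\gamma)v$, and action 1 has action value $Q$ and probability $x$. The Bellman equation gives the state value $v+\psi(x)(Q-v)$. The difference between the values of actions 1 and 0 is $(1-\gamma\psi(x))(Q-v)$, which has the sign of $Q-v$.

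For a parameter $\theta\le1$, define
\[
f_0=\gamma\psi(d/2)\big[\theta\psi(d)-\psi(d/2)\big],\quad f_i=(1+\theta)\gamma f_{i-1}.
\]
With $\delta=d/(1-\gamma)\le1$, we have $\psi(d/2)\ge\delta/3$ and $\psi(d)-\psi(d/2)\ge\delta/6$. At $\theta=1$, therefore,
\[
\gamma f_\ell\ge\gamma^2\delta^2(2\gamma)^\ell/18\ge81/72>1.
\]
Fix $\theta\in(0,1)$ close enough to one that $f_0>0$ and $\gamma f_\ell>1$.

The MDP has two copies of a complete binary tree of depth $\ell$, with an additional \emph{reservoir} state for each leaf. This gives $6\cdot2^\ell-2$ states. The actions are as follows.
\begin{itemize}
\item At a reservoir, action 0 loops with reward $-(1-\gamma)$. Action 1 moves to the root of the other tree with reward $0$.
\item At a leaf, action 0 loops with reward $0$. Action 1 moves to its reservoir with reward $\gamma(1-\theta\psi(d))$.
\item At a node of height $i\ge1$, action 0 moves to the left child with reward $0$. Action 1 moves to the right child with reward $-\theta\gamma f_{i-1}$.
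\end{itemize}
A subtree is \emph{at rest} if all its nodes play action 0. Their values are then zero. A phase begins with both trees at rest and with the reservoirs of the first copy playing action 0. The second tree remains at rest throughout the phase. We show by induction that a subtree of height $i$ at rest in the first copy can be \emph{lowered}, so that its root has value $-f_i$.

To lower a leaf, agent 1 raises the probability of action 1 at its reservoir to $d$. This is a coordinate step, since $0>-1$. Action 1 at the leaf now has value $\gamma(1-\theta)\psi(d)>0$, and agent 1 raises its probability to $d$ as well. Agent 2 takes no step. After averaging, both probabilities are $d/2$, and the leaf has value $-f_0$.

To lower a node of height $i$, first lower its left subtree. Its two action values become $-\gamma f_{i-1}$ and $-\theta\gamma f_{i-1}$. Both agents switch it to action 1 by identical coordinate steps, over as many rounds as the radius requires. Then lower its right subtree. The node has value $-f_i$.

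Once the whole first tree is lowered, action 1 at each reservoir of the second copy has value $-\gamma f_\ell<-1$. Both agents switch these reservoirs to action 0. They next return the leaves of the first tree to action 0, which is strictly better because $\psi(d/2)<\theta\psi(d)$. Finally, they return its internal nodes to action 0 from the bottom up. Each such switch is strictly improving, since both children then have value zero.

Both trees are again at rest, and the reservoirs of the second copy play action 0. We can thus repeat the phase with the copies exchanged. Each root takes the values $0$ and $-f_\ell<-1$ infinitely often.\hfill$\square$

\end{document}
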